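# Recovering a Community from a Grouped Species Abundance Distribution and a Sampled Species Accumulation Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed Poisson partition process is determined by its whole expected species accumulation curve, and also by its whole species abundance distribution together with the expected number of recorded species. We give necessary and sufficient conditions for uniqueness when the distribution is grouped at cut points $k_j$ and the curve is known only on a set of times $T$. If $T$ is bounded away from zero, the two records determine the process only when one of them does so alone. If $T$ accumulates at zero, two insufficient records can be sufficient together. For regularly spaced cut points this happens exactly when $\sum_j k_j^{-1/2}(k_{j+1}-k_j)^{-1}=\infty$, so the critical growth is $k_j=j^{4/3}$. The same series decides whether the grouped distribution, the total rate and the Hill numbers of integer order determine the process.

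**Keywords:** Bernstein function, grouped data, Hill numbers, identifiability, Müntz theorem, uniqueness pair.

## 1. Introduction

Ecological surveys are seldom reported in full. The species abundance distribution (SAD) is usually grouped into classes, such as the octaves of Preston [13]. The species accumulation curve is usually given at selected levels of effort, such as successive halvings of a plot. It is natural to ask when such summaries still determine the community.

Li and Li [11] introduced the mixed Poisson partition process (MPPP) as a common framework for the SAD and the expected species accumulation curve (ESAC). Their main result, Proposition 1, is a one-to-one correspondence among these objects. Its uniqueness statement, part (c), says that an MPPP is determined by the whole ESAC, or by the whole SAD and the expected number of recorded species. The aim of this paper is to replace these two sufficient conditions by exact ones.

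For each record taken alone, the answer comes from classical analysis. Values of the ESAC are governed by the Müntz–Szász condition; see Feller [6], and Aguech and Jedidi [1] for Bernstein functions sampled at the integers. A grouped SAD leads, after integration by parts, to the completeness problem for $\{x^ke^{-x}\}$ solved by Fuchs [7]; see also Boas [4]. We claim no novelty for these two criteria.

Our results concern the two records together. We show that they never compensate for each other when the times stay away from zero, and we find the exact point at which they begin to do so when the times approach zero. We know of no earlier result on this joint problem. Its nearest relatives are the Fourier uniqueness pairs of Ramos and Sousa [14] and of Kulikov, Nazarov and Sodin [10], where zeros are prescribed for a function and its Fourier transform. Here they are prescribed for a Mellin transform and a Laplace transform.

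Several tools are borrowed. Turning zeros into decay is the first step in [10, 14]. The passage from decay to uniqueness is the quasianalyticity criterion of Carleson, Salinas and Korenblum (see [15]), which we use through Carleman's moment condition. For nonuniqueness we use Fuchs's product, multipliers in the manner of Luxemburg and Korevaar [12], Ingham's method for separated frequencies [9], and an inequality of Borwein and Erdélyi [5]. The main new step is Lemma 6, which shows that the kernels of the two records cannot nearly cancel.

Section 2 defines the problem and Section 3 states the main results. Hill numbers are treated in Section 4. Examples are given in Section 5 and a discussion in Section 6. Proofs are in the appendices.

## 2. Incomplete Records of a Mixed Poisson Partition Process

An MPPP is specified by a nonzero measure $\nu$ on $[0,\infty)$ with $\int\min\{1,\lambda^{-1}\}\nu(d\lambda)<\infty$. The positive rates of the species form a Poisson process with intensity $\tilde\nu(d\lambda)=\nu(d\lambda)/\lambda$. A species of rate $\lambda$ appears according to a Poisson process of that rate. Species that appear only once arrive at the additional rate $\nu(\{0\})$. The ESAC is
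$$\psi(t)=\nu(\{0\})t+\int(1-e^{-t\lambda})\,\tilde\nu(d\lambda),$$
and it determines $\nu$ [11].

Let the survey end at time 1. Write
$$\pi_m(\lambda)=e^{-\lambda}\lambda^m/m!,\qquad \Pi_k=\sum_{m\ge k}\pi_m,$$
so that $\Pi_k'=\pi_{k-1}$. The expected number of species recorded at least $k\geq1$ times is
$$\tau_k=\nu(\{0\})\mathbf 1\{k=1\}+\int\Pi_k\,d\tilde\nu .$$

**Definition: (Determining design)** A *design* consists of a finite or infinite set of integers $K=\{1=k_1<k_2<\cdots\}$ and a possibly empty set $T\subset(0,\infty)$. The *record* of an MPPP is $(\{\tau_k\}_{k\in K},\{\psi(t)\}_{t\in T})$. The design is *determining* if distinct MPPPs have distinct records.

Knowing $\{\tau_k\}_{k\in K}$ is the same as knowing $\psi(1)$ and the SAD grouped into the classes $[k_j,k_{j+1})$. Denote the class widths by $w_j=k_{j+1}-k_j$. We set $\inf\emptyset=\infty$, and write $\asymp$ when a ratio is bounded above and below by positive constants.

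**Definition: (Regular grouping)** The set $K$ is *regular* if it is finite, or if $w_j\asymp w(k_j)$ for a nondecreasing function $w:[1,\infty)\to(0,\infty)$ such that $x^{-\beta}w(x)$ is monotone for some $\beta\in(1/4,1/2)$.

Classes of equal width, polynomially growing classes and octaves are all regular.

## 3. Determining Designs

Consider the Müntz condition, the Fuchs condition and a joint condition:
$$\sum_{t\in T}\frac{t}{1+t^2}=\infty,\tag{M}$$
$$\int_1^\infty\exp\Big(2\sum_{k\in K,\ k\le r}\frac1k\Big)\frac{dr}{r^2}=\infty,\tag{F}$$
$$\sum_j\frac1{w_j\sqrt{k_j}}=\infty.\tag{J}$$
The following is our main result.

**Proposition 1:**

**a.** *Let $\inf T>0$ and let $K$ be arbitrary. The design is determining if and only if (M) or (F) holds.*

**b.** *Let $\inf T=0$ and let $K$ be regular. The design is determining if and only if (M) or (J) holds.*

Proposition 1(c) of [11] consists of the two cases $K=\{1\}$, $T=(0,\infty)$ and $K=\mathbb N$, $T=\emptyset$. In part (b), once (M) fails, the speed at which the times approach zero plays no role.

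The form of (J) can be understood as follows. Agreement on classes of width $w(k)$ forces the ungrouped $\tau_k$ to agree up to an error $\exp(-ck/w(k)^2)$. Agreement of the ESACs along a sequence tending to zero makes all moments of these errors vanish. The border of moment determinacy on a half-line is $\exp(-\sqrt k)$, which corresponds to $w(k)=k^{1/4}$.

Sufficiency is proved in Appendix A. Necessity follows from a stronger statement, which also shows where uniqueness fails.

**Proposition 2:** *Suppose that (M) fails and that one of the following holds.*

*(i) $\inf T>0$, (F) fails, and $\omega(\lambda)=e^{-b\lambda}$ for some $b>0$.*

*(ii) $K$ is regular or has nondecreasing widths, (J) fails, and $\omega(\lambda)=e^{-\lambda^\gamma}$ for some $0<\gamma<1/2$.*

*Then for every $L>0$ there is an infinite-dimensional space of real functions $g$, vanishing on $(0,L)$ and with $g/\omega\in L^\infty$, such that*
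$$\int_0^\infty g\,d\lambda=\int_0^\infty g\,\Pi_k\,d\lambda=\int_0^\infty g\,e^{-t\lambda}d\lambda=0\qquad(k\in K,\ t\in T).\tag{3.1}$$

The proof is in Appendices B–E. Suppose that $\tilde\nu(d\lambda)\ge c\,\omega(\lambda)d\lambda$ on $[L,\infty)$ for some $c>0$. For small $\varepsilon$, the measure $\tilde\nu+\varepsilon g\,d\lambda$ then defines another MPPP with the same record. It also has the same species richness and the same intensity below $L$. In both cases this applies to every Poisson-lognormal model and every power law $\psi(t)\propto t^\alpha$ with $0<\alpha<1$. In case (i) it also applies to the log-series and negative binomial models.

## 4. Hill Numbers

A grouped SAD is often accompanied by diversity indices. When the total rate $\Lambda=\int d\nu$ is finite, the Hill numbers [8] of an MPPP, as defined in [11], are
$${}^q\!D_\nu=\Big(\Lambda^{-q}\int\lambda^{q-1}d\nu\Big)^{1/(1-q)}\quad(q\ne1),\qquad {}^1\!D_\nu=\Lambda\exp\Big(-\frac1\Lambda\int\log\lambda\,d\nu\Big).$$

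**Proposition 3:** *Let $K$ be regular. Among MPPPs for which $\nu$ is finite and has all moments, the quantities $\{\tau_k\}_{k\in K}$, $\Lambda$ and $\{{}^q\!D_\nu\}_{q=0,1,2,\dots}$ determine the process if and only if (J) holds. If (J) fails, no Poisson-lognormal model is determined by them.*

The proof is in Appendix F.

## 5. Examples

For classes of constant width $d$, the exponential in (F) is of order $r^{2/d}$, so (F) holds exactly when $d\le2$. For $k_j=\lceil j^a\rceil$ with $a>1$, (F) fails and the terms of (J) are of order $j^{1-3a/2}$. Proposition 1 therefore gives Table 1.

**Table 1.** Whether the design is determining ($i=1,2,\ldots$).

| Classes | $T=\emptyset$ | $T=\{i^2\}$ | $T=\{2^{-i}\}$ or $\{i^{-2}\}$ | $T=\{1/i\}$ |
|---|---|---|---|---|
| Width 1 or 2 | yes | yes | yes | yes |
| Constant width $\ge3$ | no | no | **yes** | yes |
| $k_j=\lceil j^a\rceil$, $1<a\le4/3$ | no | no | **yes** | yes |
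| $k_j=\lceil j^a\rceil$, $a>4/3$ | no | no | no | yes |
| Octaves, $k_j=2^{j-1}$ | no | no | no | yes |

In the bold entries, neither record is sufficient alone. The criterion also resolves logarithmic corrections: if $w_j\asymp k_j^{1/4}\log^b(1+k_j)$, then by Lemma 1 below (J) holds exactly when $b\le1/2$.

## 6. Discussion

Our results concern expected values, as does the correspondence in [11]. If the table and the curve come from independent surveys, their joint law is determined by these expectations, so a determining design is the same as an identifiable model. If they come from one survey, the sufficient conditions still give identifiability, but the dependence between the two records may carry further information.

Proposition 1(b) does not classify all irregular groupings. Some are settled by Proposition 2(ii), or by noting that a refinement of a determining design is determining. A criterion for arbitrary $K$ when $\inf T=0$ is left open, as are rates of estimation.

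## Appendix A. Proof of Sufficiency in Proposition 1

Throughout the appendices, $C$ and $c$ are positive constants that may change from line to line.

Let two MPPPs have the same $\tau_k$ for $k\in K$. Put
$$\Delta=\psi_1-\psi_2,\quad \kappa=\nu_1(\{0\})-\nu_2(\{0\}),\quad V(x)=\tilde\nu_1((x,\infty))-\tilde\nu_2((x,\infty)).$$
On $(0,1)$, $V$ is integrable and $xV(x)$ is bounded. On $[1,\infty)$, $V$ is bounded. Define
$$a(s)=\frac1{\Gamma(s+1)}\int_0^\infty x^se^{-x}V(x)\,dx\qquad(\operatorname{Re}s\ge0).$$
By Fubini's theorem,
$$\frac{\Delta(t)}t=\kappa+\int_0^\infty e^{-tx}V(x)\,dx,\qquad a(k-1)=0\quad(k\in K,\ k\ge2).\tag{A.1}$$
We show that $\Delta=0$ on $T$ implies $\Delta\equiv0$.

*Condition (M).* The function $\Delta(z)/(1+z)$ is bounded and analytic in $\operatorname{Re}z>0$. Its zeros violate the Blaschke condition, so it vanishes identically.

*Condition (F).* Fuchs's theorem [7] concerns positive exponents with $\alpha_{j+1}-\alpha_j\ge c$. It states that $\{x^{\alpha_j}e^{-x/2}\}$ is complete in $L^2(0,\infty)$ if and only if $\int_1^\infty\exp(2\sum_{\alpha_j<r}1/\alpha_j)r^{-2}dr=\infty$. By (A.1), the $L^2$ function $xV(x)e^{-x/2}$ is orthogonal to $x^{k-2}e^{-x/2}$ for $k\in K$, $k\ge3$. These exponents satisfy Fuchs's condition, so $V=0$. Then $\kappa=\Delta(1)=0$, because $1\in K$.

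*Condition (J).* We need two lemmas.

**Lemma 1:** *For infinite regular $K$, (J) is equivalent to $\int_1^\infty x^{-1/2}w(x)^{-2}dx=\infty$. Both fail if $x^{-\beta}w(x)$ is nondecreasing.*

*Proof.* Suppose $x^{-\beta}w(x)$ is nonincreasing. Then $k_{j+1}\le Ck_j$ and $w(x)\asymp w_j$ on $[k_j,k_{j+1}]$. The integral over this interval is thus of order $1/(w_j\sqrt{k_j})$.

Suppose it is nondecreasing. Then $w(x)\ge cx^\beta$, and the integral converges since $\beta>1/4$. For small $c$ the intervals $[k_j,k_j+ck_j^\beta)$ are disjoint. Hence the series is at most $C\sum_j k_j^{-1/2-\beta}\le C\int_1^\infty x^{-1/2-2\beta}dx<\infty$. $\square$

**Lemma 2:** *Let $K$ be regular and satisfy (J). Then $\Delta(t)/t$ extends to a $C^\infty$ function on $[0,1]$. If its Taylor series at 0 vanishes, then $\Delta\equiv0$.*

*Proof.* By Lemma 1, $x^{-\beta}w(x)$ is nonincreasing. As $w$ is nondecreasing, it is continuous. Rescale it so that $w_j\le w(k_j)$, and hence $w\ge1$.

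The integral defining $a(x)$, with $|V|$ in place of $V$, is at most $C\Gamma(x+1)$ for $x\ge0$. Therefore, for $x>0$,
$$|a(x+iy)|\le\frac{C\,\Gamma(x+1)}{|\Gamma(x+1+iy)|}=C\prod_{n\ge1}\Big(1+\frac{y^2}{(x+n)^2}\Big)^{1/2}\le Ce^{y^2/(2x)}.$$
Let $m\ge2$ be an integer and $r=m/(6w(m))$. Each gap of $K-1$ that meets $[m-r/2,m+r/2]$ has length at most $w(2m)\le2w(m)$. So this interval contains at least $r/(2w(m))-1$ zeros of $a$. Jensen's formula in the disc $|s-m|\le r$ gives
$$\log|a(m)|\le C+\frac{r^2}m-\frac{r\log2}{2w(m)}\le C-\Phi(m),\qquad \Phi(x)=\frac x{36w(x)^2}.$$
For $u\ge1$ we have $\Phi(ux)\ge u^{1-2\beta}\Phi(x)$, so $a(m)$ decays faster than any power.

Put $a_0=\kappa+a(0)$, and $a_m=a(m)$ for $m\ge1$. By (A.1),
$$\Delta(t)/t=\sum_{m\ge0}a_m(1-t)^m\qquad(0<t\le1).$$
This proves smoothness. If the Taylor series at 0 vanishes, then $\sum_m a_mm^n=0$ for every $n\ge0$. The positive and negative parts of $(a_m)$ are then measures on $[0,\infty)$ with the same moments $\mu_n$.

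For $n\geq 1$ define $x_n$ by $\Phi(x_n)=n$. The growth property of $\Phi$ gives
$$\mu_n\le C\sup_{x\ge1}x^ne^{-\Phi(x)/2}\le Cx_n^n\max\Big\{1,\ \sup_{u\ge1}ue^{-u^{1-2\beta}/2}\Big\}^n\le(Cx_n)^n.$$
By Lemma 1,
$$\sum_n x_n^{-1/2}=\frac12\int_1^\infty\lfloor\Phi(x)\rfloor x^{-3/2}dx=\infty.$$
Hence $\sum_n\mu_n^{-1/(2n)}=\infty$. This is Carleman's condition for a measure on $[0,\infty)$ to be determined by its moments [2]. Thus every $a_m$ is zero, and $\Delta\equiv0$ by analyticity. $\square$

If $\inf T=0$ and $\Delta=0$ on $T$, repeated use of Rolle's theorem shows that the Taylor series in Lemma 2 vanishes. This completes the proof of sufficiency.

## Appendix B. Exponential Sums with Summable Exponents

Call a locally bounded function $\Omega:[0,\infty)\to[0,\infty)$ *admissible* if $\sum_{l\geq 0}2^{-l}\Omega_l<\infty$, where $\Omega_l=\sup_{[2^l,2^{l+1}]}\Omega$. For nondecreasing $\Omega$ this means $\int_1^\infty\Omega(r)r^{-2}dr<\infty$.

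**Lemma 3:** *If $\Omega$ is admissible, there are $\epsilon_j>0$ with $\sum_j\epsilon_j\le1/4$ such that*
$$U(r)=\prod_j(1+\epsilon_j^2r^2)^{1/2}$$
*satisfies $ce^{\Omega(r)}\le U(r)\le e^{r/4}$ for $r\ge0$.*

*Proof.* For each $l\ge l_0$ take $\lceil\Omega_l\rceil$ copies of $3\cdot2^{-l}$. Their total is at most $1/4$ if $l_0$ is large. Each factor belonging to $l$ exceeds $e$ when $r\ge2^l$, which gives the lower bound. The upper bound follows from $(1+\epsilon^2r^2)^{1/2}\le e^{\epsilon r}$. $\square$

From now on $\delta=1/100$.

**Lemma 4:** *Let $\Sigma$ be a set of positive numbers with sum at most $\delta/2$. Let $W\ge1$ be such that $\log W(r^2)$ is admissible. There is a constant $C$ with the following property. If a finite sum $q(x)=\sum_{\sigma\in\Sigma}d_\sigma e^{-\sigma x}$ satisfies $|q|\le W$ on $[0,\infty)$, then*
$$R(\eta)=\sum_\sigma\frac{d_\sigma}{\eta-\sigma}$$
*satisfies $|R(\eta)|\le e^{C/|\eta|}$ on the circle $|\eta|=\delta$ and on $\{0<|\eta|\le\delta,\ |\arg\eta|\ge\pi/4\}$.*

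*Proof.* By Lemma 3, choose $U$ with $U(\sqrt x/3)\ge c(1+x)^2W(x)$. Define
$$G(\zeta)=\frac1{(1+\zeta)^2}\prod_{\sigma\in\Sigma}\frac{\zeta-\sigma}{\zeta+\sigma}\prod_j\frac{\zeta}{\zeta+\epsilon_j}.$$
This function is analytic off $(-\infty,0]$, and $|G|\le|1+\zeta|^{-2}$ in the right half-plane. For $\zeta=-v+iy$ with $v\ge0$ and $y\ne0$,
$$\Big|\frac{\zeta-\sigma}{\zeta+\sigma}\Big|^2\le1+\frac{4v\sigma}{y^2},\qquad\frac{|\zeta|^2+\epsilon^2}{|\zeta+\epsilon|^2}\le1+\frac{2v\epsilon}{y^2}.$$
Consequently
$$|G(\zeta)|\le\frac{e^{v/(2y^2)}}{|1+\zeta|^2\,U(1/|\zeta|)}.\tag{B.1}$$

For $\operatorname{Re}\eta>0$ and $x>0$ let
$$h_\eta(x)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{G(\zeta)e^{\zeta x}}{\zeta-\eta}\,d\zeta.$$
Fubini's theorem, the residue theorem in the right half-plane and $G(\sigma)=0$ give $\int_0^\infty h_\eta(x)e^{-\sigma x}dx=G(\eta)/(\eta-\sigma)$. Thus
$$G(\eta)R(\eta)=\int_0^\infty h_\eta(x)q(x)\,dx.\tag{B.2}$$

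To bound $h_\eta(x)$, keep the part $|\zeta|\le x^{-1/2}$ of the path and move the rest to the rays $\zeta=\pm ix^{-1/2}+v(-1\pm i)$, $v\ge0$. Estimate (B.1) justifies the deformation. On the new path,
$$|G(\zeta)e^{\zeta x}|\le\frac{e^{-vx/2}}{|1+\zeta|^2\,U(1/|\zeta|)}\le\frac1{|1+\zeta|^2\,U(\sqrt x/3)}.$$
For the last inequality, note that $|\zeta|\le3x^{-1/2}$ if $v\le x^{-1/2}$, and that $e^{-vx/2}\le e^{-\sqrt x/2}\le1/U(\sqrt x/3)$ otherwise. Hence $|h_\eta(x)|\le C/(U(\sqrt x/3)\operatorname{Re}\eta)$, and (B.2) gives $|G(\eta)R(\eta)|\le C/\operatorname{Re}\eta$.

On the rays $\arg\eta=\pm\pi/4$, and on the arc of $|\eta|=\delta$ between them, we have $|\eta-\sigma|\ge|\eta|/2$. So $|\eta+\sigma|/|\eta-\sigma|\le1+4\sigma/|\eta|$, and $1/|G(\eta)|\le(1+|\eta|)^2e^{C/|\eta|}$. On these rays and this arc, therefore,
$$|R(\eta)|\le C(1+|\eta|)e^{C/|\eta|}.\tag{B.3}$$

For $|\arg\eta|\ge3\pi/4$, (B.3) follows from $R(\eta)=-\int_0^\infty q(x)e^{\eta x}dx$ and $W(x)\le Ce^{C\sqrt x}$.

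In the sector $\pi/4\le\arg\eta\le3\pi/4$, consider $R(\eta)(1+\eta)^{-1}e^{-iC'/\eta}$ for a large constant $C'$. It tends to zero at 0 and at infinity, and is at most $C$ in modulus on the two sides. The maximum principle gives (B.3) inside the sector. The conjugate sector is treated in the same way. $\square$

## Appendix C. Class Kernels When (F) Fails

Write $\|f\|=\int_0^\infty|f|\,\omega\,d\lambda$. We say that a linear space of smooth functions has the *local bound* if, for every $\ell>0$, there is a constant $C_\ell$ such that all its elements satisfy
$$\sup_{[0,\ell]}|f'|\le C_\ell\|f\|.$$
The next lemma adapts the construction of Fuchs [7].

**Lemma 5:** *If (F) fails and $\omega=e^{-b\lambda}$, then $\operatorname{span}\{\Pi_k:k\in K\}$ has the local bound.*

*Proof.* Let $K^*=K+1$. The function $\Psi(r)=\exp(2\sum_{k\in K^*,\,k\le r}1/k)$ is admissible. Put
$$H(s)=\prod_{k\in K^*}\frac{k-s}{k+s}\,e^{2s/k}.$$
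Let $x=\operatorname{Re}s\ge0$ and $r=|s|$. Each factor has modulus at most $e^{2x/k}$. For $k>2r$, the logarithm of its modulus is
$$-2\operatorname{Re}\sum_{j\ge1}\frac{(s/k)^{2j+1}}{2j+1}=O(xr^2/k^3),$$
because $|\operatorname{Re}s^{2j+1}|\le(2j+1)xr^{2j}$. These terms sum to $O(x)$. Since $\Psi(2r)\le C\Psi(r)$, we get $|H(s)|\le(C_0\Psi(r))^x$.

The same tail estimate, together with
$$\prod_{1\le l\le2k,\ l\ne k}\frac{|l-k|}{l+k}=\frac{2(k!)^3}{(3k)!}\ge27^{-k},$$
gives $|H'(k)|\ge c_0^k$ for $k\in K^*$. The constants $C_0$ and $c_0$ are absolute.

Fix $\rho>0$ and put $h=b+2$. Apply Lemma 3 to $\Omega=\rho C_0h\Psi$ and set
$$\Xi(s)=\rho^sH(s)(1+s)^{-3}\prod_j(1+\epsilon_js)^{-1}.$$
Since $\sup_{u>0}u^xe^{-hu}=(x/(eh))^x$, we have
$$|\Xi(s)|\le C_\rho|1+s|^{-3}\Big(\frac x{eh}\Big)^x,\qquad|\Xi'(k)|\ge(c_1\rho)^k\quad(k\in K^*),$$
where $c_1$ is absolute. For $k\in K^*$ define
$$v_k(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}s=x}\lambda^{1-s}\frac{\Xi(s)}{s-k}\,ds.$$
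The integral does not depend on $x>0$. Take $x=h\lambda$ if $h\lambda\le1/2$, and otherwise take the largest element of $\mathbb Z+1/2$ not exceeding $h\lambda$. Then $|s-k|\ge1/2$, so uniformly in $k$,
$$|v_k(\lambda)|\le C_\rho\lambda e^{-h\lambda},\qquad|v_k'(\lambda)|\le C_\rho e^{-h\lambda}.$$
Mellin inversion gives $\int_0^\infty\lambda^{l-2}v_k\,d\lambda=\Xi'(k)\mathbf 1\{l=k\}$ for $l\in K^*$.

An element $f$ of the span has $f'=e^{-\lambda}\sum_{l\in K^*}d_l\lambda^{l-2}$. Integrating by parts,
$$|d_k\Xi'(k)|=\Big|\int_0^\infty f\,(e^\lambda v_k)'\,d\lambda\Big|\le C_\rho\|f\|.$$
Choose $\rho=2\ell/c_1$ and sum over $k$. $\square$

## Appendix D. Separation of the Two Families of Kernels

**Lemma 6:** *Let $\omega=e^{-\lambda^\gamma}$ with $1/3<\gamma<1/2$. Suppose that $w_j\ge w(k_j)$ for a positive nondecreasing function $w$ with*
$$\int_1^\infty x^{-1/2}w(x)^{-2}dx<\infty.\tag{D.1}$$
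*Let $T_0$ be a set of positive numbers with sum at most $\delta/2$. Then there is a $k_*$ such that the span of $\{\Pi_k:k\in K,\ k>k_*\}$ and $\{1-e^{-t\lambda}:t\in T_0\}$ has the local bound.*

*Proof.* For $f$ in the span write
$$f'=\sum_mu_m\pi_m+\sum_tc_te^{-t\lambda},$$
where the sums are finite, $m+1\in K$ and $m\ge k_*$. All constants, and all thresholds for "large $n$", are independent of $f$ and $k_*$.

We average $f'$ against gamma densities with complex rate. A small rotation of the rate damps the second sum relative to the first, while the coefficients of the first can still be recovered.

**Step 1: Gamma averages.** For real $n\ge3$ and $|z-1|\le1/2$, let
$$\chi_{n,z}(\lambda)=\frac{z^n\lambda^{n-1}e^{-z\lambda}}{\Gamma(n)},\qquad I_n(z)=\int_0^\infty f'\chi_{n,z}\,d\lambda,\qquad J_n(z)=\sum_tc_t(1+t/z)^{-n}.$$
Direct integration gives
$$I_n(z)-J_n(z)=\sum_mu_m\frac{\Gamma(n+m)}{m!\,\Gamma(n)}\frac{z^n}{(1+z)^{n+m}}.\tag{D.2}$$

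For real $v\in[1/2,3/2]$ and shape $n\ge2$, we have $\chi_{n,v}\le v$ and $\chi_{n,v}=2^ne^{-v\lambda/2}\chi_{n,v/2}\le2^ne^{-\lambda/4}$. Using these for $\lambda\le8n$ and $\lambda>8n$ respectively gives $\chi_{n,v}/\omega\le e^{Cn^\gamma}$. Moreover,
$$|\chi_{n,z}|\le e^{2n(\operatorname{Im}z)^2}\chi_{n,\operatorname{Re}z},\qquad\chi_{n,z}'=z(\chi_{n-1,z}-\chi_{n,z}).$$
Integration by parts now yields
$$|I_n(z)|\le\|f\|\exp\{C_1(n(\operatorname{Im}z)^2+n^\gamma)\}.\tag{D.3}$$

Define
$$\theta_n=\max\Big\{\frac{12}{w(n/2)},\ n^{(\gamma-1)/2}\Big\},\qquad\phi(n)=n\theta_n^2,\qquad W_n=e^{26C_1\phi(n)}.$$
By (D.1), $\sum_{l\ge1}2^l/w(4^l/2)^2<\infty$. Together with $\gamma<1/2$, this shows that $\phi(r^2+3)$ is admissible. In particular,
$$n^\gamma\le\phi(n)\le C\sqrt n,\qquad\theta_n\to0,\qquad\sqrt{n\theta_n}=o(\phi(n)).\tag{D.4}$$
The last relation holds because $n\theta_n^3\ge n^{(3\gamma-1)/2}\to\infty$.

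**Step 2: Norms for the two sums.** Let $\mathcal I=[3/4,5/4]$. For $x\in\mathcal I$, let $B_m=B_m(n,x)$ be the coefficient of $u_m$ in (D.2) at $z=x$. These are negative binomial probabilities. For small $|v|$,
$$\sum_{m\ge0}B_me^{vm}=\Big(\frac x{1+x-e^v}\Big)^n=\exp\{n(v/x+O(v^2))\}.$$
Since $1/x\in[4/5,4/3]$, Chernoff's bound gives absolute constants $\varepsilon,c>0$, with $e^{2\varepsilon}<7/4$, such that
$$\sum_{m\notin[n/2,2n]}e^{\varepsilon m}B_m\le2e^{-cn}.\tag{D.5}$$
Put
$$S_1=\max_m|u_m|e^{-\varepsilon m},\qquad S_2=\sup_{n\ge3,\ x\in\mathcal I}\frac{|J_n(x)|}{W_n},\qquad Z=\|f\|+S_1+S_2.$$
These numbers are finite. We shall prove that $Z\le4\|f\|$.

**Step 3: The second sum at complex rates.** Let $\sigma_t=\log(1+t)$. Apply Lemma 4 to
$$q(y)=J_{y+3}(1)=\sum_tc_te^{-3\sigma_t}e^{-\sigma_ty},$$
which satisfies $|q(y)|\le S_2W_{y+3}$. We obtain $|R(\eta)|\le S_2e^{C/|\eta|}$ on the sets in that lemma. For $\varphi$ analytic in $|t|\le2\delta$, the residue theorem gives
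$$\sum_tc_t\varphi(t)=\frac1{2\pi i}\oint R(\eta)e^{3\eta}\varphi(e^\eta-1)\,d\eta.\tag{D.6}$$

Take $\varphi(t)=(1+t/z)^{-n}$, and integrate over the boundary of
$$\{|\eta|<\delta/\sqrt n\}\cup\{|\eta|<\delta,\ |\arg\eta|<\pi/4\}.$$
On the small arc, $|\varphi(e^\eta-1)|\le(1-4\delta/\sqrt n)^{-n}\le e^{\sqrt n}$. On the rest of the path,
$$|\arg((e^\eta-1)/z)|\le\pi/4+\delta+\pi/6<\pi/2,$$
so $|\varphi(e^\eta-1)|\le1$. It follows that $|J_n(z)|\le S_2e^{C\sqrt n}$ for $|z-1|\le1/2$.

We interpolate between this bound and the bound $S_2W_n$ on $\mathcal I$. The map $z=1+(\zeta+\zeta^{-1})/8$ sends $|\zeta|=1$ onto $\mathcal I$ and sends $1\le|\zeta|\le3$ into $|z-1|\le1/2$. It satisfies
$$|\zeta|+|\zeta|^{-1}=4(|z-3/4|+|z-5/4|).$$
A point $z$ within a small distance $d$ of $\mathcal I$ therefore has a preimage with $1\le|\zeta|\le1+C\sqrt d$. For such $z$, Hadamard's three-circles theorem gives
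$$|J_n(z)|\le S_2W_ne^{C\sqrt{nd}}.\tag{D.7}$$

**Step 4: Rotation.** Let $n$ be large, $x\in\mathcal I$ and $\theta\in[\theta_n,2\theta_n]$. Set $z=(1+x)e^{-i\theta}-1$. Then $|z-x|\le5\theta_n$ and
$$|z|^2=x^2+2(1+x)(1-\cos\theta)\ge x^2e^{\theta^2},$$
since $(1+x)/x^2\ge36/25$ and $\theta$ is small. By (D.3), $|I_n(z)|\le W_n\|f\|$. Hence (D.2), (D.7) and (D.4) give
$$\Big|\sum_mu_mB_me^{im\theta}\Big|=\Big(\frac x{|z|}\Big)^n|I_n(z)-J_n(z)|\le e^{-\phi(n)/2+C\sqrt{n\theta_n}}\,W_nZ\le e^{-\phi(n)/3}W_nZ.$$
Let $P(\theta)$ be the part of this sum with $n/2\le m\le2n$. By (D.5),
$$\sup_{[\theta_n,2\theta_n]}|P|\le\big(e^{-\phi(n)/3}+2e^{-cn}\big)W_nZ.$$

The frequencies of $P$ are separated by at least $w(n/2)\ge12/\theta_n$. Choose $m\in[n/2,2n]$ to maximize $|u_m|B_m$. Integrate $P(\theta)e^{-im\theta}$ against the symmetric triangular probability density on $[\theta_n,2\theta_n]$. The Fourier transform of this density at $v$ has modulus at most $16/(\theta_nv)^2$. The other frequencies thus contribute at most $\frac{16}{144}\cdot\frac{\pi^2}3<\frac12$ times the maximum. Therefore
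$$\max_{n/2\le m\le2n}|u_m|B_m\le2\sup_{[\theta_n,2\theta_n]}|P|.$$
Sum over these $m$, use (D.5) for the others, and recall that $\phi(n)\ge n^\gamma$. We obtain an $n_1$ such that, for $n\ge n_1$,
$$\sum_m|u_m|B_m(n,x)\le\tfrac14W_nZ\qquad(x\in\mathcal I).\tag{D.8}$$

**Step 5: Absorption.** For $3\le n\le n_1$, the left side of (D.8) is at most
$$S_1e^{-\varepsilon k_*}\sum_me^{2\varepsilon m}B_m\le CS_1e^{-\varepsilon k_*}.$$
So (D.8) holds for all $n\ge3$ if $k_*$ is large. By (D.2) and (D.3) at $z=x$, it follows that $S_2\le\|f\|+Z/4$.

Next take $n=m$ and $x=1$ in (D.8). Since $B_m(m,1)=\frac12\binom{2m}m4^{-m}\ge1/(4m+2)$, we get
$$|u_m|\le(4m+2)e^{C\sqrt m}Z/4\le e^{\varepsilon m}Z/4\qquad(m\ge k_*)$$
for large $k_*$. Thus $S_1\le Z/4$. Adding the two estimates gives $Z\le2\|f\|+Z/2$, that is, $Z\le4\|f\|$.

Finally, for $\lambda\ge0$ we have $|\sum_mu_m\pi_m(\lambda)|\le S_1e^\lambda$. Formula (D.6) on the circle $|\eta|=\delta$, with $\varphi(t)=e^{-t\lambda}$, gives $|\sum_tc_te^{-t\lambda}|\le CS_2e^\lambda$. Hence $|f'(\lambda)|\le Ce^\lambda\|f\|$. $\square$

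## Appendix E. Proof of Proposition 2 and of Necessity in Proposition 1

In case (ii) we may increase $\gamma$, so assume $\gamma>1/3$. Work in the real Banach space $\mathcal E=L^1((0,\infty),\omega\,d\lambda)$. We place all but finitely many kernels in two closed subspaces $X$ and $Y$.

*The subspace $X$.* In case (i), let $X$ be the closure of the span in Lemma 5. Here $T\cap(0,1)$ is finite, because $\inf T>0$ and (M) fails.

In case (ii), remove finitely many points from $T\cap(0,1)$ to obtain a set $T_0$ with sum at most $\delta/2$. A function $w$ as required in Lemma 6 exists in each situation:

- For finite $K$, take a small multiple of $x$.
- For infinite regular $K$, rescale its function $w$ and use Lemma 1.
- For infinite $K$ with nondecreasing widths, put $w=w_j$ on $[k_j,k_{j+1})$. The integral (D.1) is then at most the series in (J).

Let $X$ be the closure of the span in Lemma 6.

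In both cases the spanning functions vanish at 0. By the local bound and the Arzelà–Ascoli theorem, the restriction $r_1:X\to L^1((0,L+3),\omega\,d\lambda)$ is compact.

*The subspace $Y$.* Let $Y$ be the closed span of $\{e^{-t\lambda}:t\in T,\ t\ge1\}$ and all elements of $\mathcal E$ that vanish on $(L,\infty)$. Since (M) fails, these $t$ satisfy $\sum1/t<\infty$.

We use the following theorem of Borwein and Erdélyi [5]. Let $0<t_1<t_2<\cdots$ with $\sum_i1/t_i<\infty$, and let $s>0$. Then there is a constant $C$ such that $\sup_{[0,\varrho]}|p|\le C\sup_A|p|$ for every $p\in\operatorname{span}\{1,y^{t_1},y^{t_2},\dots\}$ and every $A\subset[\varrho,1]$ of measure at least $s$.

Let $Q$ be a finite combination of our exponentials, and let $v\ge0$. We have $|Q|\le2\int_v^{v+1}|Q|$ on at least half of $[v,v+1]$. The substitution $y=e^{-\lambda}$ therefore gives
$$\sup_{\lambda\ge v+1}|Q(\lambda)|\le C_v\int_v^{v+1}|Q|\,d\lambda.\tag{E.1}$$

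Take a sequence of such sums that is bounded in $L^1(L,L+1)$. By (E.1) it is uniformly bounded on $[L+1,\infty)$, so a subsequence converges weakly in $L^1(L+1,L+2)$. By (E.1) and the Hahn–Banach theorem, evaluation at any $\lambda\ge L+2$ extends to a bounded functional on that space. The subsequence thus converges pointwise on $[L+2,\infty)$, and in weighted $L^1$ there by dominated convergence. Hence the restriction $r_2:Y\to L^1((L+2,\infty),\omega\,d\lambda)$ is compact.

*The sum of the subspaces.* For $f\in X$ and $h\in Y$,
$$\|f\|\le\|f+h\|+\|r_1f\|+\|r_2h\|,\qquad\|h\|\le\|f\|+\|f+h\|.$$
A bounded operator $S$ between Banach spaces has closed range if $\|u\|\le C(\|Su\|+\|S'u\|)$ for some compact $S'$ (Peetre's lemma; see [3]). Applying this to $S(f,h)=f+h$ shows that $X+Y$ is closed.

By the open mapping theorem, the unit ball of $X+Y$ lies in the image of a bounded subset of $X\times Y$. Restriction to $(L+2,L+3)$ is therefore compact on $X+Y$. It is not compact on $\mathcal E$, so $X+Y$ has infinite codimension.

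Now adjoin the constant function and the finitely many omitted functions $\Pi_k$ and $e^{-t\lambda}$. The resulting subspace is still closed and of infinite codimension. Its annihilator is an infinite-dimensional space of functions $g$ with $g/\omega\in L^\infty$. These functions vanish on $(0,L)$ and satisfy (3.1). This proves Proposition 2.

For a nonzero such $g$ and small $\varepsilon>0$, the intensities $\omega\,d\lambda$ and $(\omega+\varepsilon g)\,d\lambda$ define distinct MPPPs with the same record. This proves necessity in both parts of Proposition 1. $\square$

## Appendix F. Proof of Proposition 3

Suppose that (J) holds and that two MPPPs share the listed quantities. They then share
$$\psi^{(q)}(0)=(-1)^{q-1}\int\lambda^{q-1}d\nu\qquad(q\ge1).$$
Hence $\Delta(t)=O(t^n)$ as $t\downarrow0$ for every $n$, and Lemma 2 gives $\Delta\equiv0$.

Suppose that (J) fails. Apply Proposition 2(ii) with $T=\{2^{-i}:i\ge1\}$ and $L=1$. Since the space obtained is infinite-dimensional, it contains a nonzero $g$ with $\int g(\lambda)\lambda\log\lambda\,d\lambda=0$. The function $t\mapsto\int ge^{-t\lambda}d\lambda$ is smooth on $[0,\infty)$ and vanishes on $T$. By Rolle's theorem, all moments of $g$ vanish.

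A lognormal intensity $\tilde\nu$ has density at least $c\,\omega$ on $[1,\infty)$. For small $\varepsilon>0$, the measure $\tilde\nu+\varepsilon g\,d\lambda$ therefore defines a different MPPP with all moments finite. It has the same $\tau_k$ for $k\in K$, the same $\Lambda$, and the same Hill numbers of every nonnegative integer order. $\square$

## References

1. Aguech, R. and Jedidi, W. Complete monotonicity and Bernstein properties of functions are characterized by their restriction on $\mathbb N_0$. arXiv:1511.08345.
2. Akhiezer, N. I. (1965). *The Classical Moment Problem*. Oliver and Boyd.
3. Brezis, H. (2011). *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer.
4. Boas, R. P. (1947). Density theorems for power series and complete sets. *Trans. Amer. Math. Soc.* 61, 54–68.
5. Borwein, P. and Erdélyi, T. (1997). Generalizations of Müntz's theorem via a Remez-type inequality for Müntz spaces. *J. Amer. Math. Soc.* 10, 327–349.
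6. Feller, W. (1968). On Müntz' theorem and completely monotone functions. *Amer. Math. Monthly* 75, 342–350.
7. Fuchs, W. H. J. (1946). On the closure of $\{e^{-t}t^{a_\nu}\}$. *Proc. Cambridge Philos. Soc.* 42, 91–105.
8. Hill, M. O. (1973). Diversity and evenness: a unifying notation and its consequences. *Ecology* 54, 427–432.
9. Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* 41, 367–379.
10. Kulikov, A., Nazarov, F. and Sodin, M. Fourier uniqueness and non-uniqueness pairs. arXiv:2306.14013.
11. Li, C. T. and Li, K.-H. Species abundance distribution and species accumulation curve: a general framework and results. arXiv:2011.07270.
12. Luxemburg, W. A. J. and Korevaar, J. (1971). Entire functions and Müntz–Szász type approximation. *Trans. Amer. Math. Soc.* 157, 23–37.
13. Preston, F. W. (1948). The commonness, and rarity, of species. *Ecology* 29, 254–283.
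14. Ramos, J. P. G. and Sousa, M. (2022). Fourier uniqueness pairs of powers of integers. *J. Eur. Math. Soc.* 24, 4327–4351.
15. Sodin, S. On the number of zeros of functions in analytic quasianalytic classes. arXiv:1902.05016.
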